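\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\K}{\mathsf K}
\newcommand{\Kc}{\mathsf K_{\mathsf c}}
\newcommand{\U}{\mathsf U}
\newcommand{\V}{\mathsf V}
\newcommand{\T}{\mathsf T}
\newcommand{\R}{\mathsf R}
\newcommand{\C}{\mathsf C}
\newcommand{\Ls}{\mathsf L}
\newcommand{\M}{\mathsf M}
\newcommand{\rs}{\mathsf r}
\newcommand{\sd}{\mathsf s}
\newcommand{\ns}{\mathsf n_1}
\newcommand{\q}{\mathsf q}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Qc}{\mathcal Q}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Tc}{\mathcal T}
\newcommand{\Rc}{\mathcal R}
\newcommand{\F}{\mathbf F}
\newcommand{\W}{\mathbf W}
\newcommand{\A}{\mathbf A}
\newcommand{\G}{\mathbf G}
\newcommand{\Pm}{\mathbf P}
\newcommand{\I}{\mathbf I}
\DeclareMathOperator{\tr}{tr}

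\begin{document}

\title{A Square-Root Law for Hierarchical Secure Linearly Separable
Computation: Linear Codes on Expanding Data Assignments over Large Prime Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the cost of multi-dimensional tasks in hierarchical secure
distributed linearly separable computation. A server recovers $\Kc$ linear
combinations of $\K$ intermediate outcomes from $\U$ clusters of $\V$ users
through relays, under a given data assignment, user dropouts and user
collusion. We consider linear codes of arbitrary block length, over prime
fields that are large relative to the block length. We prove a converse for
every assignment in terms of the eigenvalues of the graph that records which
users share datasets, and match it on expanding assignments by a transposed
coded caching scheme. In particular, let each dataset be stored by
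$\rs_2\ge2$ random users in each of $\rs_1$ random clusters, with
$\U,\rs_1,\rs_2$ fixed and $\Kc\V\log\V\ll\K\le\V^{2-\epsilon}$. Suppose that
in each cluster fewer than $\rs_2$ users drop out and at most half collude.
Then, with high probability, the optimal relay rate is exactly
$\Kc/\min\{\rs_1,\U-1\}$, and the optimal user and key rates are
$\Theta(\sqrt{\Kc})$. On these assignments the cut-set bound can stay below a
constant, while codes that treat all symbols of a piece alike need
$\Omega(\Kc)$. For an expanding assignment with one copy in each of two
clusters, no dropouts and worst-case tasks, we also find the leading constant.
For every assignment with at most two copies per dataset, the cost is at least
a fixed power of the cost $\M$ of the trivial schemes, provided that $\K$ is
polynomial in $\M$. Finally, the converse is false without a restriction on the
field: some assignments cost $\Omega(\sqrt{\Kc})$ over large prime fields but
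at most $\Kc^{1/3}$ in a prescribed characteristic.
\end{abstract}

\begin{IEEEkeywords}
Distributed linearly separable computation, hierarchical network, arbitrary
data assignment, information theoretic security, spectral converse
\end{IEEEkeywords}

\section{Introduction}
Replicating datasets across users lets a distributed system tolerate stragglers
and reduce communication. Gradient coding~\cite{tandon} does this for a single
sum. Distributed linearly separable computation~\cite{wan} extends the task to
$\Kc$ linear combinations of $\K$ intermediate outcomes, and its cost has been
studied in detail under the cyclic assignment~\cite{wan,huang}. Security
against the server was added in~\cite{secure}. Hierarchical secure
aggregation~\cite{hsa} places relays between the users and the server and
protects the inputs from the relays as well.

The assignment is often fixed before the code is designed. For $\Kc=1$, its
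minimum replication factors govern the known optimal schemes for star
networks~\cite{jahani} and hierarchical networks~\cite{gholami}. For $\Kc>1$,
a cut-set converse and a scheme for star networks were given
in~\cite{arbitrary}. Zhang, Sun, Wan and Zhang~\cite{source} formulated the
hierarchical secure problem and gave a scheme for $\Kc>1$ without dropouts.
They left open the tradeoff between communication and task dimension when users
may drop out, as well as stronger collusion.

Two kinds of converse are available for this tradeoff, as summarized in
Table~\ref{tab}. The cut-set bound applies to all codes, but sees only sets of
at most $\Kc$ datasets. The counting bound of~\cite{namboodiri} sees the whole
system, but assumes no subpacketization. In applications an outcome is a long
vector and the same task acts on all of its coordinates. A code that mixes
these coordinates has arbitrarily many free parameters, so counting no longer
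restricts it. For three users with coded observations, Sun~\cite{sun} showed
that the cut-set bound can be loose and that capacity can depend on the prime
subfield. We ask how the cost grows with $\Kc$ on a large assignment when the
block length is unrestricted. For typical sparse assignments, neither of the
two known bounds gives the right order.

\begin{table}[t]
\centering
\caption{Comparison with related works on multi-dimensional tasks.}
\label{tab}
\begin{tabular}{lllll}
\hline
Work & Topology & Assignment & Dropouts & Converse for $\Kc>1$\\
\hline
\cite{wan,huang} & Star & Cyclic & Yes & Cut-set\\
\cite{namboodiri} & Star & Designed & No & Counting, no subpacketization\\
\cite{arbitrary} & Star & Arbitrary & No & Cut-set\\
\cite{source} & Hierarchical, secure & Arbitrary & No & None\\
This work & Hierarchical, secure & Arbitrary; tight if expanding & Yes &
Spectral; linear codes, large primes\\
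\hline
\end{tabular}
\end{table}

\paragraph*{Main Contributions}
All of our new converse bounds concern linear codes. For each block length they
hold in all but finitely many characteristics.
\begin{itemize}
\item \textbf{A spectral converse.} Theorem~\ref{thm:conv} bounds the user and
key rates for every assignment. The bound does not depend on the block length.
\item \textbf{The capacity region of expanding assignments.} We consider
bounded replication with at least two copies in each storing cluster, a bounded
number of clusters, and bounded overlap between users. Under an expansion
condition, Theorem~\ref{thm:cap} gives the optimal relay rate exactly and shows
that the optimal user and key rates are $\Theta(\sqrt{\Kc})$, with dropouts and
collusion. Corollary~\ref{cor} verifies the conditions for random assignments.
\item \textbf{Two copies per dataset.} Theorem~\ref{thm:exact} finds the
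leading constant for worst-case tasks on two clusters with an expanding
assignment and no dropouts. Theorem~\ref{thm:two} gives a polynomial lower
bound for every two-copy assignment of polynomial size, with no expansion
assumption.
\item \textbf{Dependence on the characteristic.} Theorem~\ref{thm:char} shows
that the spectral converse fails, by a polynomial factor, in every fixed
positive characteristic.
\end{itemize}
The converse uses the isotropic scaling of Forster~\cite{forster} and of
Brascamp--Lieb theory~\cite{bcct}. The idea of scaling a configuration and then
deducing correlations from linear dependencies comes from work on locally
correctable codes and design matrices~\cite{dsw,dgos}. We combine it with a
random task and with the spectrum of the assignment. The scheme is the
transpose of coded caching~\cite{man} for linear function
retrieval~\cite{retrieval}, with a placement of the type in~\cite{yan}. It is
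combined with the interpolation method of~\cite{jahani,gholami} and with keys
chosen in the spirit of~\cite{secure}.

\paragraph*{Paper Organization}
Section~\ref{sec:model} gives the model and Section~\ref{sec:main} states the
results. Sections~\ref{sec:ach} and~\ref{sec:char} contain the constructions,
and Section~\ref{sec:concl} concludes. The converse and optimality proofs are
in the appendices.

\paragraph*{Notation Convention}
We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. The operator and Frobenius
norms are $\|\cdot\|$ and $\|\cdot\|_F$, the conjugate transpose is
$(\cdot)^*$, and $\preceq$ is the semidefinite order. A unit vector is written
$\mathbf e_j$.

\section{System Model}\label{sec:model}
We follow~\cite{source}. There are $\U\ge2$ relays, each serving its own
cluster of $\V$ users. Dataset $k\in[\K]$ is stored by a nonempty set $\Hc_k$
of users, its \emph{holders}, and $\Hc(\Qc)=\bigcup_{k\in\Qc}\Hc_k$. A user may
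store nothing. The outcome $W_k$ has $p$ pieces of $\ell$ symbols each, and we
write it as a $p\times\ell$ matrix over $\mathbb F_\q$. Here $p\ge1$ is fixed
and $\Ls=p\ell$ is the \emph{block length}. The outcomes are independent and
uniform. The server wants
\[
\F\W=\sum_{k\in[\K]}\F_kW_k,\qquad
\F=[\F_1,\dots,\F_\K]\in\mathbb F_\q^{p\Kc\times p\K},
\]
where $\F$ is known when the code is designed.

A uniform source key is generated independently of $\W$. User $a$ stores a key
$Z_a$ of at most $\R_Z\Ls$ symbols, linear in the source key. It sends a
message $X_a$ of at most $\R_2\Ls$ symbols, linear in $Z_a$ and its own
outcomes. At most $\sd$ users per cluster drop out. Relay $u$ sends a message
$Y_u$ of at most $\R_1\Ls$ symbols, linear in the messages it receives. All
these maps may act jointly on the $\Ls$ symbols of an outcome. The codes
in~\cite{arbitrary,source} treat all symbols of a piece alike, which amounts to
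taking $\ell=1$.

\emph{Decodability.} For every allowed dropout pattern, $\F\W$ is a linear
function of $Y_1,\dots,Y_\U$.

Let $\Tc$ be any set with at most $\T$ users in each cluster, and let $W_\Tc$
and $Z_\Tc$ be their outcomes and keys.

\emph{Security against server.}
$I(Y_1,\dots,Y_\U;\W\mid\F\W,W_\Tc,Z_\Tc)=0$.

\emph{Security against relays.} $I(X^{(u)};\W\mid W_\Tc,Z_\Tc)=0$ for each $u$,
where $X^{(u)}$ collects the messages of all users in cluster $u$.

\textbf{Objective.} A tuple $(\R_1,\R_2,\R_Z)$ is achievable if there is an
$\ell$ such that, for infinitely many primes $\q$, more than half of the
matrices $\F$ admit a scheme. The capacity region $\Rc$ is the closure of the
achievable tuples. The region $\Rc^{\rm all}\subseteq\Rc$ is defined in the
same way, with a scheme required for every $\F$. The requirement
in~\cite{source}, a vanishing failure probability for a uniform $\F$, lies
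between these two when $\q$ runs through primes.

Our converses use only the following structure. Consider a matrix with
$\Kc\Ls$ rows and $\K$ blocks of $\Ls$ columns. A \emph{$c$-factorization}
writes it as $\sum_a\mathbf B_a\mathbf E_a$, where $\mathbf B_a$ has at most
$c\Ls$ columns and $\mathbf E_a$ vanishes on the blocks of the datasets that
user $a$ does not store. This is a scheme of user rate $c$ without relays,
dropouts or security. Define the \emph{factorization cost}
\[
\C=\max_{\F_0\in\{0,1\}^{\Kc\times\K}}\inf\{c:\ \F_0\otimes\I_\Ls
\text{ has a $c$-factorization over $\mathbb C$ for some }\Ls\}.
\]
It depends only on $\Kc$ and the sets $\Hc_k$.

\begin{lem}\label{lem:red}
Every tuple in $\Rc^{\rm all}$ has $\min\{\R_2,\R_Z\}\ge\C$, and every tuple in
$\Rc$ has $\min\{\R_2,\R_Z\}\ge\C/2$.
\end{lem}
The proof is in Appendix~\ref{app:conv}. For comparison, the cut-set bound
of~\cite{arbitrary} reads
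\begin{equation}\label{eq:cut}
\R_2\ge\max_{\emptyset\ne\Qc\subseteq[\K]}\frac{\min\{|\Qc|,\Kc\}}{|\Hc(\Qc)|}.
\end{equation}
If all $|\Hc_k|\le d$ and $\ell=1$, a $c$-factorization has at most
$cp^2(\U\V\Kc+d\K)$ free entries, whereas $\F$ has $p^2\K\Kc$. Counting as
in~\cite{namboodiri} therefore gives
\begin{equation}\label{eq:count}
\R_2\ge\frac{\Kc}{d+1}\qquad\text{for codes with $\ell=1$, when }\K\ge\U\V\Kc.
\end{equation}

\section{Main Results}\label{sec:main}
\subsection{The Spectral Converse and the Capacity Region}
Let $\mu$ be a probability distribution on the datasets. Put
$w(a)=\mu\{k:a\in\Hc_k\}$ and $w(a,b)=\mu\{k:a,b\in\Hc_k\}$, and keep only the
users with $w(a)>0$. The \emph{sharing matrix} $\A$ has zero diagonal and
\[
\A(a,b)=\frac{w(a,b)}{\sqrt{w(a)w(b)}},\qquad a\ne b.
\]
Let $\lambda_t$ be its $t$-th largest eigenvalue, replaced by $0$ if that
eigenvalue is negative or does not exist. Define also
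\[
\rho=\sum_k\mu(k)^2,\qquad
\sigma=\sum_a\sum_{k:a\in\Hc_k}\frac{\mu(k)^2}{w(a)}.
\]
For uniform $\mu$ we have $\rho=1/\K$, and $\sigma$ is the number of users that
store data, divided by $\K$.

\begin{thm}\label{thm:conv}
Consider any assignment, and any $\mu$ supported on datasets with at most $d$
holders, where $d\ge2$. For all positive integers $t$ and
$m\le\min\{\Kc,1/(8\rho)\}$,
\[
\C\ge\frac1{256d}\min\Big\{\sqrt{m/t},\ \frac1{\lambda_{t+1}},\
\frac1\sigma\Big\}.
\]
\end{thm}
The proof is in Appendix~\ref{app:conv}. It has three steps.
\begin{itemize}
\item \emph{Scaling.} Each user contributes to a subspace of the task space of
dimension at most $c\Ls$. After removing a small common part, we choose an
inner product in which these subspaces are evenly spread. Two independently
chosen users then have overlap $O(c^2/m)$ per symbol.
\item \emph{Decodability forces overlap.} For a randomly chosen task, a user
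with many datasets is nearly orthogonal to most of their demands. The holders
of a dataset must still span its demand, so their subspaces must have overlap
$\Omega(1)$ with each other.
\item \emph{Expansion limits overlap.} If $\lambda_{t+1}$ is small, users that
share a dataset overlap little more than independent users do. For bounded $d$
and $t$, this gives $c^2/m=\Omega(1)$.
\end{itemize}

We next give a scheme. Throughout, $\ns=\min\{\rs_1,\U-1\}$.

\begin{thm}\label{thm:ach}
Suppose that each dataset is stored by at least $\rs_2\ge2$ users in each of at
least $\rs_1$ clusters, and that any two users of a cluster share at most $\nu$
datasets. Let $\sd<\rs_2$ and $\sd+\T<\V$. For a suitable $\ell$, every $\F$
over every field with $\q\ge\max\{\U,2\V\}$ admits a scheme with
\[
\R_1=\frac{\Kc}{\ns},\qquad
\R_2=\R_Z=\frac1{\ns}\Big(\frac{2\rs_2\sqrt{\nu\Kc}}{\rs_2-\sd}
+\frac{\Kc}{\V-\sd-\T}\Big).
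\]
\end{thm}

Comparing the two theorems gives the optimality result. Write
$\Rc[\gamma]$ for the set of tuples with $\R_1\ge\Kc/\ns$ and
$\min\{\R_2,\R_Z\}\ge\gamma\sqrt{\Kc}$.

\begin{thm}\label{thm:cap}
Suppose that each dataset has exactly $\rs_1\rs_2$ holders, namely $\rs_2\ge2$
users in each of $\rs_1$ clusters, and that any two users of a cluster share at
most $\nu$ datasets. Suppose also that $\sd<\rs_2$,
$\sd+\T\le\V-\sqrt{\Kc}$, $\K\ge\max\{8\Kc,\binom{\U}{\rs_1}\Kc,
\U\V\sqrt{\Kc}\}$, and $\lambda_{\U+1}\le1/\sqrt{\Kc}$ for uniform $\mu$. Then
\[
\Rc\Big[\frac{2\rs_2\sqrt\nu+1}{\ns}\Big]\subseteq\Rc^{\rm all}\subseteq\Rc
\subseteq\Rc\Big[\frac1{512\,\rs_1\rs_2\sqrt{\U}}\Big].
\]
\end{thm}

\begin{cor}\label{cor}
Fix $\U$, $\rs_1\le\U$, $\rs_2\ge2$, $\sd<\rs_2$ and $\epsilon>0$. Let each
dataset independently choose $\rs_1$ clusters, and $\rs_2$ users in each,
uniformly at random. Let $\V\to\infty$ with $\T\le\V/2$,
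$\K/(\Kc\V\log\V)\to\infty$ and $\K\le\V^{2-\epsilon}$. With probability
tending to one, Theorem~\ref{thm:cap} applies with
$\nu=\lceil3/\epsilon\rceil$. If moreover $\K^2\Kc=o(\V^3)$, then with
probability tending to one the right side of~\eqref{eq:cut} is at most $2$.
\end{cor}
Both are proved in Appendix~\ref{app:cap}. For example, let
$\K\approx\V^{5/4}$ and $\Kc\approx\V^{1/5}$. The cut-set bound is then at most
$2$, and codes with $\ell=1$ need $\Omega(\Kc)$ by~\eqref{eq:count}. The
optimal user rate is $\Theta(\sqrt{\Kc})$, and this order is attained at the
minimum relay rate.

\subsection{Two Copies per Dataset, and the Role of the Characteristic}
\begin{thm}\label{thm:exact}
Let $\U=2$ and $\sd=0$. Suppose that each dataset has one holder in each
cluster, and that no two datasets have the same holders. Let $\Kc\to\infty$,
with $\lambda_2=o(1/\sqrt{\Kc})$ for uniform $\mu$ and with both $\K/\V$ and
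$\V-\T$ of order $\omega(\sqrt{\Kc})$. Then the smallest $\R_1$ in
$\Rc^{\rm all}$ is $\Kc$. For every $\R_1\ge\Kc$, the smallest $\R_2$ and
$\R_Z$ in $\Rc^{\rm all}$ are $(1+o(1))\sqrt{\Kc}$, and one scheme attains
both.
\end{thm}
Thus an expanding assignment with $\K/\V=\omega(\sqrt{\Kc})$, however sparse,
costs asymptotically as much as the complete bipartite one. The proof is in
Appendix~\ref{app:exact}.

The last two theorems concern factorizations, so clusters play no role in
them. There are two trivial factorizations. The users may forward their
outcomes, split so as to balance the load. By Hall's theorem this costs
$\Delta=\max_\Qc|\Qc|/|\Hc(\Qc)|$. Alternatively, each user may send its share
of the whole task, which costs $\Kc$. Let $\M=\min\{\Delta,\Kc\}$.

\begin{thm}\label{thm:two}
There is an absolute constant $c_1>0$ such that every assignment with
$|\Hc_k|\le2$ for all $k$ and $\M\ge2$ satisfies
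\[
c_1\M^{1/(48\kappa\ln(8\kappa))}\le\C\le\M,\qquad
\text{where }\kappa=\frac{\log\K}{\log\M}.
\]
\end{thm}
The proof is in Appendix~\ref{app:two}. By Lemma~\ref{lem:red}, the lower bound
carries over to the hierarchical secure problem.

\begin{thm}\label{thm:char}
For every prime $\pi$ and every $\Kc\ge3$, there is an assignment with five
holders per dataset that has the following two properties. First,
$\C\ge\sqrt{\Kc}/10240$, as a consequence of Theorem~\ref{thm:conv}. Second,
for a suitable $\Ls$, every task over every field of characteristic $\pi$ has a
$\Kc^{1/3}$-factorization.
\end{thm}
The proof is in Section~\ref{sec:char}.

\section{Proof of Theorem~\ref{thm:ach}: Achievable Scheme}\label{sec:ach}
\subsection{A Motivating Example}
Suppose that user $a$ stores $W_1$ and $W_2$, user $1$ stores $W_1$, and user
$2$ stores $W_2$. Split the columns of each outcome into halves $W_k(1)$ and
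$W_k(2)$, and let $a$ send $S=W_1(2)+W_2(1)$. The two halves of the task are
\begin{align*}
\F_1W_1(1)+\F_2W_2(1)&=\F_2S+[\F_1W_1(1)-\F_2W_1(2)],\\
\F_1W_1(2)+\F_2W_2(2)&=\F_1S+[\F_2W_2(2)-\F_1W_2(1)].
\end{align*}
User $1$ knows the first bracket and user $2$ knows the second. If there are
many users like $a$, then users $1$ and $2$ add up their brackets, and each
still sends only half of a task. The following lemma extends this idea to any
number of datasets per user.

We say that a linear map has \emph{dimension} $m$ if it maps outcomes of $\Ls$
symbols to $m\Ls$ symbols. Any such map, repeated on many blocks, is again a
task of the form $\sum_k\F_kW_k$, with a larger $p$.

\begin{lem}\label{lem:cache}
Consider a task of dimension $m$. Give each dataset a sender among its holders
and a label in a finite set $\mathcal B$, so that each pair of a sender and a
label occurs at most $\nu$ times. For every integer $g\ge1$ and a suitable
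block length, each sender can transmit at rate $\nu(g-1)$ so that the following
holds. The task equals a linear function of these transmissions plus a linear
function of $(J_b)_{b\in\mathcal B}$, where $J_b$ is a task of dimension $m/g$
on the datasets with label $b$.
\end{lem}
\begin{proof}
Index the columns of the outcomes by $z\in\mathbb Z_g^{\mathcal B}$. Let
$W_{ab}(z)\in\mathbb F_\q^{\nu p}$ stack column $z$ of the outcomes with sender
$a$ and label $b$, padded with zeros. Column $z$ of the task is
$O(z)=\sum_{a,b}\F_{ab}W_{ab}(z)$ for suitable matrices $\F_{ab}$. Sender $a$
transmits
\[
S_a(z,y)=\sum_{b:z_b=0}W_{ab}(z+y\mathbf e_b),\qquad
z\in\mathbb Z_g^{\mathcal B},\ y\in\mathbb Z_g\setminus\{0\},
\]
which has rate $\nu(g-1)$. The receiver forms
\[
\widehat O(z)=\sum_a\sum_{b:z_b\ne0}\F_{ab}S_a(z-z_b\mathbf e_b,z_b).
\]
The sum $S_a(z-z_b\mathbf e_b,z_b)$ consists of $W_{ab}(z)$ and one term for
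each $b'$ with $z_{b'}=0$. Hence
$O(z)=\widehat O(z)+\sum_{b':z_{b'}=0}J_{b'}(z)$, where
\[
J_{b'}(z)=\sum_a\Big(\F_{ab'}W_{ab'}(z)-\sum_{b:z_b\ne0}\F_{ab}
W_{ab'}(z-z_b\mathbf e_b+z_b\mathbf e_{b'})\Big).
\]
This involves only datasets with label $b'$, and it is needed only for the
fraction $1/g$ of the columns that have $z_{b'}=0$.
\end{proof}

\subsection{General Scheme}
We take $\ell$ divisible enough for all the splittings below.

\textbf{Relay-to-Server layer.} Split the columns of $W_k$ into $\ns$ equal
groups $W_k^{(1)},\dots,W_k^{(\ns)}$, and choose distinct
$\gamma_1,\dots,\gamma_\U\in\mathbb F_\q$. For each $k$, fix a set
$\mathcal I_k$ of $\ns$ clusters in which it has at least $\rs_2$ holders.
Solve the Vandermonde system
\[
\sum_{u\in\mathcal I_k}\gamma_u^{j-1}W_{k,u}=W_k^{(j)},\qquad j\in[\ns].
\]
The task of relay $u$ is $\sum_{k:u\in\mathcal I_k}\F_kW_{k,u}$, which has
$\Kc\Ls/\ns$ symbols. The server outputs
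$(\sum_u\gamma_u^{j-1}Y_u)_{j\in[\ns]}$. If each $Y_u$ equals the task of relay
$u$, this output is $\F\W$.

\textbf{User-to-Relay layer.} Fix a cluster. Give each dataset in its task two
distinct holders in the cluster, one as sender and one as label. Apply
Lemma~\ref{lem:cache} with $g=\lceil\sqrt{\Kc/\nu}\rceil$, and let user $b$
also send $J_b$. Since $\nu(g-1)+\Kc/g\le2\sqrt{\nu\Kc}$, the users obtain
vectors $x_1,\dots,x_\V$ of a common length $n\le2\sqrt{\nu\Kc}\,\Ls/\ns$. The
task of the relay is a linear function $\psi_u(x_1,\dots,x_\V)$.

\textbf{Dropouts.} Choose distinct field elements $\omega_1,\dots,\omega_\V$,
$\beta_1,\dots,\beta_\V$. The parities $\sum_v\omega_v^{j-1}x_v$,
$j\in[\sd]$, form a vector of length $\sd n$. Write it as $\sum_k\Phi_k$, where
$\Phi_k$ is linear in $W_k$, and cut each $\Phi_k$ into $\rs_2-\sd$ equal
parts. Let $h_k$ be the vector polynomial of degree less than $\V-\sd$ that
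takes these parts as its values at $\beta_1,\dots,\beta_{\rs_2-\sd}$, and that
vanishes at $\omega_v$ for all $v$ outside a fixed set of $\rs_2$ holders of
$k$. These are exactly $\V-\sd$ conditions. User $v$ can compute $h(\omega_v)$,
where $h=\sum_kh_k$.

Let $\mathcal C_u$ be the linear space of all tuples
$(x_v,h(\omega_v),h'(\omega_v))_{v\in[\V]}$ of the following form. The vectors
$x_v$ are arbitrary. The polynomials $h$ and $h'$ have degree less than
$\V-\sd$. The values $h(\beta_1),\dots,h(\beta_{\rs_2-\sd})$ are the parities
of the $x_v$. The values of $h'$ have length $\Kc\Ls/(\ns(\V-\sd-\T))$.

Any $\V-\sd$ entries of such a tuple determine $h$ and $h'$, hence the
parities, and hence the missing $x_v$. Relay $u$ can therefore always send
\[
Y_u=\psi_u(x_1,\dots,x_\V)+\big(h'(\beta_1),\dots,h'(\beta_{\V-\sd-\T})\big).
\]

\textbf{Keys.} Let $\mathcal C=\prod_u\mathcal C_u$, and let
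$\phi:\mathcal C\to\mathbb F_\q^{\Kc\Ls}$ be the linear map from the user
messages to the output of the server. The construction above, with $h'=0$,
gives a locally computable $X^0\in\mathcal C$ with $\phi(X^0)=\F\W$. Draw $Z$
uniformly from $\ker\phi$. User $a$ stores $Z_a$ and sends $X_a=X_a^0+Z_a$.
Decodability holds, and given $\W$ the vector $X$ is uniform on
$\phi^{-1}(\F\W)$.

\textbf{Security against server.} The relay messages and $Z_\Tc$ are functions
of $(X,W_\Tc)$. The leakage is therefore at most
$I(X;\W\mid\F\W,W_\Tc)=0$.

\textbf{Security against relays.} Fix $u$ and $\Tc$, and choose $\ns$ clusters
other than $u$. In each of them take $x=0$ and $h=0$. Take $h'$ to vanish at
the at most $\T$ colluding users, with arbitrary values at
$\beta_1,\dots,\beta_{\V-\sd-\T}$. The messages of these $\ns$ relays are then
arbitrary, and so is the output of the server. Thus every fiber of $\phi$
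contains a vector that vanishes on cluster $u$ and on $\Tc$. Translating
$\ker\phi$ by this vector shows that $(X^{(u)},X_\Tc)$ is independent of $\W$.
Since $Z_\Tc$ is a function of $(X_\Tc,W_\Tc)$, the leakage is at most
$I(X^{(u)},X_\Tc;\W\mid W_\Tc)=0$.

\textbf{Performance.} Each message and each key has
$n\rs_2/(\rs_2-\sd)+\Kc\Ls/(\ns(\V-\sd-\T))$ symbols. This proves
Theorem~\ref{thm:ach}.

\section{Proof of Theorem~\ref{thm:char}: A Scheme in Fixed Characteristic}
\label{sec:char}
\textbf{Assignment.} Put $n=\Kc$. By~\cite{mss}, repeated $2$-lifts of the
complete bipartite graph $K_{n,n}$ give arbitrarily large $n$-regular bipartite
graphs whose second eigenvalue is at most $2\sqrt{n-1}$. Take such a graph. Its
vertices are users, and each edge is a dataset stored by its endpoints. The
covering map gives each left user a type $\alpha\in[n]$ and each right user a
type $\beta\in[n]$. Every user has exactly one neighbor of each type.

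Add three groups of users, each indexed by
$\mathcal Y=\mathbb F_\pi^{n\times n}$. Give each dataset of type
$(\alpha,\beta)$ one holder in each group. Choose these holders $y_1,y_2,y_3$
uniformly subject to $y_1+y_2+y_3=\mathbf e_\alpha\mathbf e_\beta^{\top}$,
independently for different datasets.

\textbf{Scheme in characteristic $\pi$.} Let $g=\lceil n^{1/3}\rceil$. Apply
Lemma~\ref{lem:cache} with the left users as senders, $\beta$ as label and
$\nu=1$. This leaves a task of dimension $n/g$ for each $\beta$. Apply the
lemma to each of these tasks, with the right users of type $\beta$ as senders
and $\alpha$ as label. Each user in the graph has now sent at rate
$g-1\le n^{1/3}$. What remains is a task
$J_{\alpha\beta}=\sum_{k\text{ of type }(\alpha,\beta)}\Psi_k$ of dimension
$n/g^2\le n^{1/3}$ for each type, where $\Psi_k$ is linear in $W_k$.

Each added user $y$ sends the sum of $\Psi_k$ over its datasets. The receiver
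multiplies this message by the entry $y(\alpha,\beta)$ and adds over all three
groups. The coefficient of $\Psi_k$ in the result is
$(y_1+y_2+y_3)(\alpha,\beta)$, so the result is $J_{\alpha\beta}$.

\textbf{Converse.} Let $\mu$ be uniform. The matrix $\A$ has $5\times5$ blocks,
and its diagonal blocks vanish. Each other block has largest singular value
$1$, with singular vectors $\sqrt w$ restricted to the two groups. The block of
the graph has second singular value at most $2/\sqrt n$.

Now let the graph grow with $n$ fixed. The holders $y_1,y_2,y_3$ are uniform
and pairwise independent. By the law of large numbers, a block between two
added groups converges in probability to a matrix of rank one. For a block
$\mathbf B$ between a side of the graph and an added group,
$\mathbf B^{\top}\mathbf B$ converges to
$\frac1n\I+(1-\frac1n)\mathbf 1\mathbf 1^{\top}/|\mathcal Y|$. Hence, for some
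assignment, all second singular values are at most $2/\sqrt n$, while
$\sigma=2/n+3|\mathcal Y|/\K\le3/n$ and $\K\ge8n$.

The leading rank-one parts of the blocks form a matrix with nonzero eigenvalues
$4,-1,-1,-1,-1$. The remainder has norm at most $8/\sqrt n$, so
$\lambda_2\le8/\sqrt n$. Theorem~\ref{thm:conv} with $d=5$, $t=1$ and $m=n$
gives $\C\ge\sqrt n/10240$.

\section{Conclusions}\label{sec:concl}
For linear codes over large prime fields, the user rate of a multi-dimensional
task is limited by the spectrum of the data assignment. On the expanding
assignments of Theorem~\ref{thm:cap} it grows as the square root of the task
dimension, and this order is compatible with dropouts, collusion and the
minimum relay rate. Several cases remain open. Our converse does not cover
nonlinear codes, or a fixed characteristic with growing block length, and we do
not know whether random assignments are cheaper there. It is also not known to
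be tight for random assignments with far fewer than $\Kc$ datasets per user.
Finally, we do not know whether Theorem~\ref{thm:two} extends to three or more
copies.

\appendices
\section{Proofs of Lemma~\ref{lem:red} and Theorem~\ref{thm:conv}}
\label{app:conv}
\subsection{Proof of Lemma~\ref{lem:red}}
Write $X_a=\mathbf E_a\W+Z_a'$, where $\W$ is viewed as a vector and $Z_a'$ is
uniform on a subspace of dimension at most $\R_Z\Ls$. Security against relays,
with $\Tc=\emptyset$, makes $X_a$ independent of $\W$. The column space of
$\mathbf E_a$ therefore lies in that subspace, and
$\operatorname{rank}\mathbf E_a\le c\Ls$ for $c=\min\{\R_2,\R_Z\}$. Setting the
source key to zero, with no dropouts, gives a $c$-factorization of the map
$\W\mapsto\F\W$.

For $\F=\F_0\otimes\I_p$, this map is $\F_0\otimes\I_\Ls$. If more than half of
all tasks admit a scheme, then $\F_0\otimes\I_p$ is a sum of two such tasks, by
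the pigeonhole principle. It therefore has a $2c$-factorization.

For fixed $\Ls$ and $c$, a factorization of $\F_0\otimes\I_\Ls$ is a solution
of finitely many polynomial equations with integer coefficients. Suppose there
is no solution over $\mathbb C$. By the Nullstellensatz, the ideal that the
equations generate over $\mathbb Z$ contains a nonzero integer. There is then
no solution in any characteristic that does not divide this integer. Hence a
solution for infinitely many primes gives a solution over $\mathbb C$, and the
lemma follows.

\subsection{Two geometric lemmas}
The first lemma is a variant of the scaling theorems in~\cite{forster,bcct}. We
include a proof.

\begin{lem}\label{lem:scale}
Let $\Dc_a$ be finitely many subspaces of a finite-dimensional complex space
$\mathcal V$, with weights $w(a)>0$, and let $\tau>0$. There is a subspace
$\Sc$ with $\sum_aw(a)\dim(\Dc_a\cap\Sc)\ge\tau\dim\Sc$, and an inner product
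on $\mathcal V/\Sc$, such that the orthogonal projections $\Pm_a$ onto the
images of the $\Dc_a$ satisfy $\sum_aw(a)\Pm_a\preceq\tau\I$.
\end{lem}
\begin{proof}
Let $\Sc$ maximize $\sum_aw(a)\dim(\Dc_a\cap\Sc)-\tau\dim\Sc$, and have the
largest dimension among the maximizers. Comparison with the zero subspace gives
the first claim. If $\Sc'\supseteq\Sc$, the image of $\Dc_a$ meets $\Sc'/\Sc$
in dimension $\dim(\Dc_a\cap\Sc')-\dim(\Dc_a\cap\Sc)$. Pass to the quotient
$\mathbb C^n$, and write $\Dc_a$ for the images. Maximality gives an
$\epsilon>0$ such that
\begin{equation}\label{eq:stable}
\sum_aw(a)\dim(\Dc_a\cap\mathcal E)\le(\tau-\epsilon)\dim\mathcal E
\end{equation}
for all subspaces $\mathcal E$, because only finitely many values of the
dimensions occur.

Let the columns of $\mathbf B_a$ be a basis of $\Dc_a$. We claim that
\[
\Phi(\mathbf H)=\sum_aw(a)\log\det(\mathbf B_a^*\mathbf H\mathbf B_a)
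-\tau\log\det\mathbf H
\]
attains its infimum on $0\prec\mathbf H\preceq\I$. Take a minimizing sequence
$\mathbf H_j=\mathbf U_j\operatorname{diag}(e^{-s_{j,1}},\dots,e^{-s_{j,n}})
\mathbf U_j^*$, with $s_{j,1}\ge\dots\ge s_{j,n}\ge0$ and $\mathbf U_j$
unitary. We may assume that $\mathbf U_j\to\mathbf U$. Let $\mathcal E_r$ be
the span of the first $r$ columns of $\mathbf U$.

Choose a maximal independent set $\mathcal J_a$ of rows of
$\mathbf U^*\mathbf B_a$ greedily, from the last row upward. The last $n-r$
rows have rank $\dim\Dc_a-\dim(\Dc_a\cap\mathcal E_r)$, so
$|\mathcal J_a\cap[r]|=\dim(\Dc_a\cap\mathcal E_r)$. The minor of
$\mathbf U_j^*\mathbf B_a$ on the rows $\mathcal J_a$ stays away from zero for
large $j$. The Cauchy--Binet formula therefore gives
\[
\log\det(\mathbf B_a^*\mathbf H_j\mathbf B_a)\ge
-\sum_{r\in\mathcal J_a}s_{j,r}-O(1).
\]
With $s_{j,n+1}=0$, summation by parts and~\eqref{eq:stable} give
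\[
\sum_aw(a)\sum_{r\in\mathcal J_a}s_{j,r}
=\sum_r(s_{j,r}-s_{j,r+1})\sum_aw(a)|\mathcal J_a\cap[r]|
\le(\tau-\epsilon)\sum_rs_{j,r}.
\]
Thus $\Phi(\mathbf H_j)\ge\epsilon\sum_rs_{j,r}-O(1)$. The $s_{j,r}$ are
therefore bounded, and a limit point $\mathbf H$ is a minimizer.

Use the inner product defined by $\mathbf H$, in the orthonormal coordinates
$x\mapsto\mathbf H^{1/2}x$. For a unit vector $v$ and $0\le\delta<1$, the
matrix $\mathbf H^{1/2}(\I-\delta vv^*)\mathbf H^{1/2}$ is feasible. Hence
\[
\sum_aw(a)\log(1-\delta v^*\Pm_av)-\tau\log(1-\delta)\ge0.
\]
Differentiating at $\delta=0$ gives $\sum_aw(a)v^*\Pm_av\le\tau$.
\end{proof}

\begin{lem}\label{lem:overlap}
Let a subspace of dimension $f$, with orthogonal projection $\mathbf\Pi$, lie
in the sum of at most $d$ subspaces with orthogonal projections $\Pm_a$. Then
\[
\sqrt f\le\Big((1-\tfrac1d)\sum_{a\ne b}\tr(\Pm_a\Pm_b)\Big)^{1/2}
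+\Big(2\sum_a\tr(\mathbf\Pi\Pm_a)\Big)^{1/2},
\]
where the first sum is over ordered pairs.
\end{lem}
\begin{proof}
Concatenate orthonormal bases of all these subspaces, with block $0$ for the
range of $\mathbf\Pi$, and let $\mathbf\Gamma$ be the Gram matrix. Its diagonal
blocks are identities. Moreover,
$\|\mathbf\Gamma_{ab}\|_F^2=\tr(\Pm_a\Pm_b)$ and
$\|\mathbf\Gamma_{0a}\|_F^2=\tr(\mathbf\Pi\Pm_a)$. The containment gives
$\dim\ker\mathbf\Gamma\ge f$. Let $\mathbf N$ be the orthogonal projection onto
an $f$-dimensional subspace of the kernel. Then
\[
f=\|\mathbf N\|_F^2=-\tr\big((\mathbf\Gamma-\I)\mathbf N\big).
\]
Since $\mathbf N\succeq0$, we have
$\|\mathbf N_{ab}\|_F^2\le\|\mathbf N_{aa}\|_F\|\mathbf N_{bb}\|_F$. Summing
over the blocks other than $0$ gives
$\sum_{a\ne b}\|\mathbf N_{ab}\|_F^2\le(d-1)\sum_a\|\mathbf N_{aa}\|_F^2$, and
so $\sum_{a\ne b}\|\mathbf N_{ab}\|_F^2\le(1-1/d)f$. Also
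$2\sum_a\|\mathbf N_{0a}\|_F^2\le f$. Apply the Cauchy--Schwarz inequality to
the trace, separately on the blocks $(a,b)$ and on the blocks $(0,a),(a,0)$,
and divide by $\sqrt f$.
\end{proof}

\subsection{The main inequality}
\begin{lem}\label{lem:main}
Let $\mu$ and $d$ be as in Theorem~\ref{thm:conv}, and let $m\in[\Kc]$,
$\tau>0$ and $c>\C$. There are $x\in[0,1]$ and a positive semidefinite matrix
$\G$, indexed by the users, such that
\begin{gather}
\tr\G\le dc-\tau mx,\qquad\|\G\|\le\tau c,\qquad
\sqrt w^{\top}\G\sqrt w\le\tau\tr\G,\label{eq:G}\\
\sqrt{\big(1-x-\sqrt{m\rho/2}\big)^+}\le\sqrt{(1-\tfrac1d)\tr(\A\G)}
+\sqrt{2\tau+2\sqrt{2\tau m\sigma}}.\label{eq:main}
\end{gather}
\end{lem}
\begin{proof}
\emph{The task.} Give the datasets independent uniform colors $\chi(k)\in[m]$.
Put $\mu_j=\mu\{k:\chi(k)=j\}$ and $w_j(a)=\mu\{k:a\in\Hc_k,\chi(k)=j\}$, and
define
\[
E_1=\sum_j\Big(\mu_j-\frac1m\Big)^2,\qquad
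E_2=\sum_{a,j}\frac{(w_j(a)-w(a)/m)^2}{w(a)}.
\]
Computing variances gives $\mathbb E E_1\le\rho$ and $\mathbb E E_2\le\sigma$.
Fix a coloring with $E_1/\rho+E_2/\sigma\le2$. Let column $k$ of $\F_0$ be
$\mathbf e_{\chi(k)}$.

Take a complex $c$-factorization of $\F_0\otimes\I_\Ls$, and discard all but
the first $m\Ls$ rows. Write
$\mathbb C^{m\Ls}=\mathcal V_1\oplus\dots\oplus\mathcal V_m$, with each summand
of dimension $\Ls$. The column spaces $\Dc_a$ of the matrices $\mathbf B_a$
satisfy
\[
\dim\Dc_a\le c\Ls,\qquad
\mathcal V_{\chi(k)}\subseteq\sum_{a\in\Hc_k}\Dc_a.
\]

\emph{Scaling.} Apply Lemma~\ref{lem:scale}, and put $x=\dim\Sc/(m\Ls)$ and
$\mathbf Q=\sum_aw(a)\Pm_a\preceq\tau\I$. Define
\[
\G(a,b)=\sqrt{w(a)w(b)}\,\tr(\Pm_a\Pm_b)/\Ls.
\]
This is a Gram matrix, so it is positive semidefinite, and its entries are
nonnegative. Since $\sum_aw(a)\le d$, we have
$\Ls\tr\G=\tr\mathbf Q\le dc\Ls-\tau\dim\Sc$. Next, $\G$ is similar to the
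nonnegative matrix with entries $w(b)\tr(\Pm_a\Pm_b)/\Ls$, whose row sums are
$\tr(\Pm_a\mathbf Q)/\Ls\le\tau c$. Finally,
$\Ls\sqrt w^{\top}\G\sqrt w=\tr\mathbf Q^2\le\tau\tr\mathbf Q$. This
proves~\eqref{eq:G}.

\emph{The demands.} Let $\mathbf\Pi_j$ be the orthogonal projection onto the
image of $\mathcal V_j$ in the quotient, and let $f_j\le\Ls$ be its rank. These
images span the quotient, so $\sum_jf_j\ge(1-x)m\Ls$. The total variation
distance between $(\mu_j)$ and the uniform distribution is at most
$\frac12\sqrt{mE_1}\le\sqrt{m\rho/2}$. Hence
\begin{equation}\label{eq:dem}
\sum_j\mu_jf_j\ge\big(1-x-\sqrt{m\rho/2}\big)\Ls.
\end{equation}
Put $\theta_{aj}=\tr(\mathbf\Pi_j\Pm_a)\in[0,\Ls]$. For each $j$ we have
$\sum_aw(a)\theta_{aj}=\tr(\mathbf\Pi_j\mathbf Q)\le\tau\Ls$. By the
Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cross}
\sum_{a,j}w_j(a)\theta_{aj}\le\tau\Ls+
\Big(E_2\sum_{a,j}w(a)\theta_{aj}^2\Big)^{1/2}
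\le\big(\tau+\sqrt{2\tau m\sigma}\big)\Ls.
\end{equation}

Apply Lemma~\ref{lem:overlap} to each dataset in the support of $\mu$. Square
the inequality, average over $\mu$, and use Minkowski's inequality. This gives
\[
\Big(\sum_j\mu_jf_j\Big)^{1/2}\le
\Big((1-\tfrac1d)\sum_{a\ne b}w(a,b)\tr(\Pm_a\Pm_b)\Big)^{1/2}
+\Big(2\sum_{a,j}w_j(a)\theta_{aj}\Big)^{1/2}.
\]
The sum over $a\ne b$ equals $\Ls\tr(\A\G)$. Together with~\eqref{eq:dem}
and~\eqref{eq:cross}, this proves~\eqref{eq:main}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conv}}
Suppose that some $c>\C$ is at most the claimed bound. Apply
Lemma~\ref{lem:main} with $\tau=4dc/m$. Since $\tr\G\ge0$, we have $x\le1/4$.
Also $m\rho\le1/8$, so the left side of~\eqref{eq:main} is at least
$1/\sqrt2>0.70$.

The matrix $\A$ is nonnegative and $\A\sqrt w\le(d-1)\sqrt w$ entrywise, so
$\lambda_1\le d-1$. Expanding in an eigenbasis of $\A$ gives
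\[
\tr(\A\G)\le td\|\G\|+\lambda_{t+1}\tr\G
\le\frac{4td^2c^2}m+\lambda_{t+1}dc\le\frac4{256^2}+\frac1{256}<0.004.
\]
Moreover, $\tau\le1/64$ and $\tau m\sigma=4dc\sigma\le1/64$. The right side
of~\eqref{eq:main} is therefore less than $0.064+0.621<0.70$, a contradiction.

\section{Proofs of Theorem~\ref{thm:cap} and Corollary~\ref{cor}}
\label{app:cap}
\subsection{Proof of Theorem~\ref{thm:cap}}
The inner bound is Theorem~\ref{thm:ach}. For uniform $\mu$ we have
$1/\sigma\ge\K/(\U\V)\ge\sqrt{\Kc}$. The outer bounds on $\R_2$ and $\R_Z$
follow from Lemma~\ref{lem:red} and Theorem~\ref{thm:conv}, with
$d=\rs_1\rs_2$, $t=\U$ and $m=\Kc$.

It remains to bound $\R_1$. By the pigeonhole principle, some $\Kc$ datasets
are stored in the same $\rs_1$ clusters and in no others. For large $\q$, more
than half of the tasks have an invertible submatrix on these datasets, so one
such task admits a scheme. Set the source key and all other outcomes to zero.
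Only $\rs_1$ relays then send nonzero messages, which gives
$\rs_1\R_1\ge\Kc$. Also, $Y_1$ is independent of $\W$ by security against
relays. With entropies to base $\q$,
\[
\Kc\Ls=I(\F\W;Y_1,\dots,Y_\U)=I(\F\W;Y_2,\dots,Y_\U\mid Y_1)
\le(\U-1)\R_1\Ls.
\]

\subsection{Proof of Corollary~\ref{cor}}
The conditions on $\K$ and on $\sd+\T$ hold for large $\V$. Two given users
share at least $\nu$ datasets with probability at most
$(\K\rs_2^2/\V^2)^\nu=O(\V^{-3})$. A union bound over pairs gives the overlap
condition.

Let $d=\rs_1\rs_2$, and let $D=d\K/(\U\V)$ be the expected number of datasets
per user. Since $D/\log\V\to\infty$, the Chernoff bound shows that every user
has at least $D/2$ datasets with high probability. Let $\mathbf H_k$ be the
adjacency matrix of the clique on $\Hc_k$, and put
$\mathbf H=\sum_k\mathbf H_k$.

We use the matrix Bernstein inequality~\cite{tropp}. For independent centered
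Hermitian $N\times N$ matrices of norm at most $R$, whose expected squares have
a sum of norm at most $v$, the norm of their sum exceeds $y$ with probability
at most $2N\exp(-y^2/(2v+2Ry/3))$. For the matrices
$\mathbf H_k-\mathbb E\mathbf H_k$ we may take $R=2d$. We may take $v=d^2D$,
because $\sum_k\mathbb E\mathbf H_k^2$ is nonnegative with row sums
$(d-1)^2D$. Thus $\|\mathbf H-\mathbb E\mathbf H\|=O(\sqrt{D\log\V})$ with high
probability.

The off-diagonal entries of $\mathbb E\mathbf H$ depend only on the two
clusters. Hence $\mathbb E\mathbf H$ is a matrix of rank at most $\U$ minus a
nonnegative multiple of $\I$. It follows that
$z^{\top}\mathbf Hz\le O(\sqrt{D\log\V})\,z^{\top}z$ on a subspace of
codimension at most $\U$. The matrix $\A$ is obtained from $\mathbf H$ by
dividing each row and column by the square root of the user's number of
datasets. The Courant--Fischer theorem gives
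$\lambda_{\U+1}=O(\sqrt{\log\V/D})=o(1/\sqrt{\Kc})$.

For the last claim, a dataset has all its holders in a given set of at most
$j/2$ users with probability at most $(j/\V)^2$. The expected number of sets of
$j$ datasets that have at most $j/2$ holders in total is therefore at most
\[
\Big(\frac{e\K}j\Big)^j\Big(\frac{2e\U\V}j\Big)^{j/2}
\Big(\frac j\V\Big)^{2j}=\Big(O\big(\K\sqrt j/\V^{3/2}\big)\Big)^j.
\]
The sum over $j\le\Kc$ tends to zero. Larger sets need not be considered
in~\eqref{eq:cut}, since each contains a set of size $\Kc$.

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
\emph{Achievability.} Apply Lemma~\ref{lem:cache} with the users of cluster $1$
as senders, the users of cluster $2$ as labels, $\nu=1$ and
$g=\lceil\sqrt{\Kc}\rceil$. User $b$ of cluster $2$ sends $J_b$. Every user has
rate at most $\sqrt{\Kc}$. Relay $1$ forms $\widehat O$, relay $2$ forms the
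sum of the corrections $J_b$, and the server adds the two. Now add $h'$ and the
keys as in Section~\ref{sec:ach}, with $\ns=1$ and $\sd=0$. The security proofs
are unchanged, and the additional rate is $\Kc/(\V-\T)=o(\sqrt{\Kc})$.

\emph{Converse.} The hypotheses give $\K/\Kc\to\infty$. The bound
$\R_1\ge\Kc$ follows from security against relays, as in
Appendix~\ref{app:cap}. Suppose that $\C<c\le\sqrt{\Kc}$. Apply
Lemma~\ref{lem:main} with uniform $\mu$, $d=2$, $m=\Kc$ and $\tau=2/\sqrt m$.
The quantities $m\rho$, $\tau$ and $\tau m\sigma\le4\V\sqrt m/\K$ all tend to
zero.

The top eigenvalue of $\A$ is $1$, with unit eigenvector $\sqrt{w/2}$. Hence
$\A\preceq\frac12\sqrt w\sqrt w^{\top}+\lambda_2\I$, and~\eqref{eq:G} gives
\[
\tfrac12\tr(\A\G)\le\tfrac12\Big(\frac\tau2+\lambda_2\Big)(2c-\tau mx)
=(1+\lambda_2\sqrt m)\Big(\frac c{\sqrt m}-x\Big).
\]
Squaring~\eqref{eq:main} now gives $1-x\le c/\sqrt m-x+o(1)$. Therefore
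$\C\ge(1-o(1))\sqrt{\Kc}$, and Lemma~\ref{lem:red} completes the proof.

\section{Proof of Theorem~\ref{thm:two}}\label{app:two}
We find a distribution $\mu$ whose sharing matrix has few large eigenvalues.
The link between such eigenvalues and the expansion of small sets is in the
spirit of~\cite{abs}. Since one dataset alone forces $\C\ge1/2$, we may assume
that $\M$ exceeds a large absolute constant.

\emph{Bounded degrees.} Keep only a set $\Qc$ of datasets that attains
$\Delta$. Give each $k\in\Qc$ a left holder and a right holder, which are the
same user if $|\Hc_k|=1$. Put $D=\lfloor\M\rfloor$. Split each user into left
and right copies, each storing between $1$ and $D$ datasets. This needs at most
$|\Qc|/D+|\Hc(\Qc)|\le2|\Qc|/D$ copies on each side. Splitting cannot increase
$\C$, because each copy can send the part of the original message that involves
its own datasets. We obtain a bipartite multigraph with edges $k=(a_k,b_k)$,
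maximum degree at most $D$, and at most $n\le\min\{\K,2|\Qc|/D\}$ vertices on
each side.

\emph{The distribution.} Let $\alpha=1/(4\kappa)$ and $r=2/(1+\alpha)\in(1,2)$.
Choose nonnegative functions $f$ and $g$ on the two sides, with
$\sum_af(a)^r=\sum_bg(b)^r=1$, to maximize $\Lambda=\sum_kf(a_k)g(b_k)$.
Constant functions show that
\[
\Lambda\ge|\Qc|n^{-1-\alpha}\ge\tfrac12D\M^{-1/4}.
\]
Put $\mu(k)=f(a_k)g(b_k)/\Lambda$. The equality case of H\"older's inequality,
applied to $f$ and to $g$ in turn, gives $w(a)=f(a)^r$ and $w(b)=g(b)^r$. Since
$g\le1$, H\"older's inequality and the degree bound give
\[
\sum_{k:\mu(k)>0}\frac{\mu(k)^2}{w(a_k)}\le
\frac1{\Lambda^2}\sum_kf(a_k)^{2-r}g(b_k)^{2r-2}
\le\frac D{\Lambda^2}\le\frac8{\sqrt\M}.
\]
The same bound holds on the right side. Thus $\sigma\le16/\sqrt\M$ and
$\rho\le8/\sqrt\M$, and we may take $m=\lfloor\sqrt\M/64\rfloor$ in
Theorem~\ref{thm:conv}.

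\emph{The spectrum.} All function norms below are taken with respect to $w$,
which is a probability measure on each side. By the maximality of $\Lambda$,
applied to $f|u|$ and $g|v|$,
\[
|\mathbb E_\mu u(a_k)v(b_k)|\le\|u\|_r\|v\|_r\qquad\text{for all }u,v.
\]
By duality, both conditional expectation operators between the two sides are
contractions from $L_r$ to $L_{\theta r}$, where
$\theta=(1+\alpha)/(1-\alpha)\ge e^{2\alpha}$. If $P$ is either operator and
$y\ge r$, Jensen's inequality gives $|Pv|^{y/r}\le P(|v|^{y/r})$. So $P$ is
also a contraction from $L_y$ to $L_{\theta y}$.

The alternating product $P_j$ of $j$ of these operators is therefore a
contraction from $L_2$ to $L_{2\theta^j}$. In particular,
$|P_jv(a)|^2\le w(a)^{-\theta^{-j}}$ whenever $\|v\|_2=1$. The nonzero singular
values of $P_j$ on $L_2$ are the $j$-th powers of the positive eigenvalues of
$\A$. Computing its Hilbert--Schmidt norm gives
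\[
\sum_t\lambda_t^{2j}=\sum_aw(a)\sup_{\|v\|_2=1}|P_jv(a)|^2
\le\sum_aw(a)^{1-\theta^{-j}}\le n^{\theta^{-j}}.
\]
Take $j=\lceil2\kappa\ln(8\kappa)\rceil\le3\kappa\ln(8\kappa)$. Then
$\theta^j\ge8\kappa$, so the right side is at most
$\K^{1/(8\kappa)}=\M^{1/8}$. For $t=\lceil\M^{1/4}\rceil$, this gives
$1/\lambda_{t+1}\ge\M^{1/(16j)}$. Also $\sqrt{m/t}=\Omega(\M^{1/8})$ and
$1/\sigma=\Omega(\M^{1/2})$. Theorem~\ref{thm:conv} yields
$\C=\Omega(\M^{1/(16j)})$ with an absolute implied constant, as required.

\end{document}
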